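# State bounds for nondeterministic finite automata on words of equal length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kjos-Hanssen, Felix, Kim, Lamb and Takahashi bounded the number of states that a nondeterministic automaton needs in order to accept a prescribed subset of the binary words of length $n$, with no condition on other lengths. Their first bound has order $2^n/n$, and they later lowered it to $2^{m+1}-1$, where $m=\lfloor n/2\rfloor$. We show that for even $n$,
$$3\cdot 2^{m-1}$$
states suffice. We also raise the standard lower bound $2^m$ to $(9/8-o(1))2^m$ for even $n$ and to $(3/2-o(1))2^m$ for odd $n$. For alphabets of $b\ge 19$ letters and odd $n$, we determine the answer asymptotically: it is $(1+o(1))\,b^{m+1}/(b-1)$.

## Introduction

Suppose that an automaton is in the same state after reading 01 as after reading 001. It seems to have forgotten which of the two it read. If the input is known to have length 4, however, nothing has been lost: two letters remain in the first case, and one in the second. The automaton can still treat the six words
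$$0100,\ 0101,\ 0110,\ 0111,\ 0010,\ 0011$$
independently, provided that the rest of it measures the remaining length exactly. We will apply this observation to half of all inputs, and let the states that handle the other half do the measuring.

Throughout, $\Sigma=\{0,\dots,b-1\}$ with $b\ge2$ fixed, and $\varepsilon$ is the empty word. A nondeterministic finite automaton (NFA) $M$ has one start state, any set of accept states, and no $\varepsilon$-transitions. Its language is $L(M)$.

**Definition 1** ([6]). The *length-restricted nondeterministic state complexity* $s'(F)$ of $F\subseteq\Sigma^n$ is the least number of states of an NFA $M$ with $L(M)\cap\Sigma^n=F$. We write
$$q_b(n)=\max_{F\subseteq\Sigma^n}s'(F).$$

The main theorem of [6] adapts a deterministic bound of Champarnaud and Pin [2].

**Theorem 2** (Kjos-Hanssen, Felix, Kim, Lamb and Takahashi [6, Theorem 10]). *Let $a_i=\min(2^i,2^{2^{n-i}}-1)$, and let $k$ be the last index with $a_{k-1}<a_k$. Then $q_2(n)\le a_0+\dots+a_k$.*

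Gruber and Holzer [4] obtained $O(2^{n/2})$ states by joining a tree of prefixes to a tree of suffixes. The revised version [7] of [6] folds these two trees onto each other, following an idea of Hyde [5]. This gives the best earlier bound that we know of.

**Theorem 3** ([7, proofs of Theorems 14 and 19]). $q_2(n)\le 2^{\lfloor n/2\rfloor+1}-1$.

In the other direction, standard arguments give $q_2(n)\ge2^{\lfloor n/2\rfloor}$. For even $n$, apply the fooling set method [3] to palindromes. For odd $n$, count automata as in [4]: there are $2^{2q^2+q}$ on $q$ states with a fixed start state, and there are $2^{2^n}$ sets $F$.

We improve both sides. Theorems 5 and 9 give
$$\left(\tfrac98-o(1)\right)2^m\le q_2(2m)\le\tfrac32\cdot2^m,\qquad q_2(2m+1)\ge\left(\tfrac32-o(1)\right)2^m .$$
For both parities, the ratio between the upper and lower bounds thus falls from $2$ to $4/3$ asymptotically. For odd $n$ we do not lower the bound of Theorem 3. Theorem 11 shows that its analogue over 19 or more letters is asymptotically optimal.

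| $n$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| Theorem 2 | 7 | 30 | 63 | 255 | 511 |
| Theorem 3 | 7 | 15 | 31 | 63 | 127 |
| Theorem 5 | **6** | **12** | **24** | **48** | **96** |

Table 1: Upper bounds on $q_2(n)$.

The following notation is used in all sections:
$$m=\lfloor n/2\rfloor,\qquad j=n-1-m,\qquad A=b^m,\qquad B=b^j,\qquad \kappa=\frac b{b-1}.$$
We leave the exact binary constant open, and propose the following.

**Conjecture 1.** For every $b\ge2$, $q_b(n)=(1+o(1))\left(A+B/(b-1)\right)$.

**Connection to VC-dimension.** A set of words is *shattered* by $q$-state NFAs if each of its subsets is its intersection with the language of such an NFA. As in [6], let $VC^{\mathrm{upper}}_{n,q}$ be the largest size of a shattered subset of $\{0,1\}^n$. Then $q_2(n)$ is the least $q$ for which $VC^{\mathrm{upper}}_{n,q}=2^n$.

## Combining a folded tree and a counter

In the automata of [7], a path goes down a tree and returns along reversed edges. It can waste two steps by going down and up again, so these automata do not measure the remaining length. We fold the suffix tree onto the prefix tree differently.

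**Definition 4.** Write each $u\in\Sigma^{\le j}$ as $u=v0^d$, where $v$ does not end in 0, and put
$$\varphi(u)=0^{\,j-|u|}\,v^R,$$
where $v^R$ is the reversal of $v$. From $\varphi(u)$ we recover $v^R$ by deleting leading zeros, and we recover $d=j-|\varphi(u)|$. So $\varphi$ is a permutation of $\Sigma^{\le j}$. Write $[y]=\varphi^{-1}(y)$.

The automaton $C_j$ has state set $\Sigma^{\le j}$, start state $\varepsilon$, accept state $[\varepsilon]$, and the following edges, for all $a\in\Sigma$:

- *tree edges* $u\xrightarrow{a}ua$ for $|u|<j$;
- *suffix edges* $[ay]\xrightarrow{a}[y]$ for $|y|<j$.

An edge may be of both kinds. For $E\subseteq\Sigma^{2j+1}$, we obtain $C_j(E)$ by adding an edge $u\xrightarrow a[y]$ for each $uay\in E$ with $|u|=|y|=j$.

**Lemma 1.** *(i) If a path in $C_j(E)$ reads a word $y$ with $|y|\le j$ and ends at $[\varepsilon]$, then it starts at $[y]$.*

*(ii) $L(C_j(E))\cap\Sigma^{2j+1}=E$.*

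*Proof.* Define the *rank* of $[y]$ to be $|y|$. If $|u|<j$, then $\varphi(u)=0\,\varphi(u0)$. So the unique suffix edge leaving $u$ is the tree edge labeled 0, and only tree edges leave $u$. A tree edge with a nonzero label ends at a state with $d=0$, which has rank $j$. Hence every edge either is a suffix edge, and lowers the rank by one, or ends at rank $j$.

If a path to $[\varepsilon]$ uses an edge that is not a suffix edge, then exactly $j$ edges follow the last such edge. A path of length at most $j$ to $[\varepsilon]$ therefore uses only suffix edges. This proves (i).

Every word of $E$ is accepted. Conversely, take an accepting path for $uay$, where $|u|=|y|=j$. Its first $j$ edges are tree edges and lead to $u$. By (i), its last $j$ edges start at $[y]$. The edge $u\xrightarrow a[y]$ is not a tree edge, since $|u|=j$, and is not a suffix edge, since $|y|=j$. So $uay\in E$. ☐

**Theorem 5** (Main theorem). *For all $n\ge1$ and $F\subseteq\Sigma^n$,*
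$$s'(F)\le\left\lceil A+\frac B{b-1}\right\rceil .$$
*In particular, $s'(F)\le3\cdot2^{m-1}$ for every $F\subseteq\{0,1\}^{2m}$.*

*Proof.* For odd $n$ we use $C_m(F)$, which has $(b^{m+1}-1)/(b-1)<A+B/(b-1)$ states.

Now let $n=2m$, so that $j=m-1$. Call a word *low* if it is nonempty and its first letter is not $b-1$. Let $\operatorname{val}(x)$ be the value of $x$ as a numeral in base $b$, and let $H=(b-1)b^{m-1}$. Then
$$x\text{ is low and }\operatorname{val}(x)\ge H\quad\Longrightarrow\quad|x|>m. \tag{1}$$

Let $E$ be obtained by deleting the first letter from each word of $F$ that begins with $b-1$. We extend $C_j(E)$ by a new start state $\iota$ and *counter states* $\langle0\rangle,\dots,\langle H-1\rangle$, with the edges
$$\iota\xrightarrow{b-1}\varepsilon,\qquad \iota\xrightarrow{a}\langle a\rangle\ \ (a<b-1),\qquad \langle i\rangle\xrightarrow a\langle bi+a\rangle\ \ (bi+a<H).$$
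For each low word $w\in F$ we make one addition.

- If $\operatorname{val}(w)<H$, we make $\langle\operatorname{val}(w)\rangle$ an accept state.
- Otherwise, write $w=xay$ with $\operatorname{val}(x)<H\le\operatorname{val}(xa)$. By (1), $x$ is nonempty and $|y|\le j$. We add the edge $\langle\operatorname{val}(x)\rangle\xrightarrow a[y]$.

The resulting automaton accepts every word of $F$. No edge leaves $C_j(E)$, so Lemma 1 still applies inside it.

Let $w'$ be an accepted word of length $n$. If $w'$ is not low, then $w'\in F$ by Lemma 1(ii). If its accepting path ends in the counter, then $w'$ has the same value and length as a word of $F$, so $w'\in F$.

In the remaining case, the path leaves the counter along an edge that was added for some $xay\in F$. Write $w'=x'ay'$, where $x'$ is the part read before that edge. Then $x'$ is low and $\operatorname{val}(x')=\operatorname{val}(x)$, so $\operatorname{val}(x'a)\ge H$. By (1), $|y'|\le j$. The path reads $y'$ from $[y]$ to $[\varepsilon]$, so $y'=y$ by Lemma 1(i). Thus $x'$ and $x$ have the same length as well as the same value, and $w'=xay\in F$.

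The number of states is
$$1+H+\frac{b^m-1}{b-1}=A+\frac{B-1}{b-1}+1=\left\lceil A+\frac B{b-1}\right\rceil.\qquad ☐$$

**Corollary 6.** *If $m\ge1$ and $q\ge3\cdot2^{m-1}$, then $VC^{\mathrm{upper}}_{2m,q}=2^{2m}$.*

For $n=4$ and $q=6$ the dimension is therefore 16, where [6, Theorem 12] gave at least 12.

**Remark 1.** If a single accept state is required, one more state suffices. Make it the only accept state, and copy every edge into an old accept state so that it ends there.

## Cutting the words of a sparse set

For the lower bounds we use a sparse set that is evenly distributed and contains no $2\times2$ rectangle. Rectangle-free sets are a classical source of lower bounds, going back to Nechiporuk [8], and we obtain ours by the standard deletion method [1]. The difficulty in our setting is that a state may be used at many different times, as the counter states are.

Asymptotic notation refers to $n\to\infty$. Let $N=b^n$ and $p=N^{-0.4}$, and note that $N=bAB$. Given $F$, the *weight* of a set $W\subseteq\Sigma^n$ is $\pi(W)=|F\cap W|/(pN)$.

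**Lemma 2.** *For large $n$ there is a set $F\subseteq\Sigma^n$ with the following properties.*

*(a) There are no $x\ne x'$ of equal length and $y\ne y'$ such that $xy,xy',x'y,x'y'\in F$.*

*(b) If $0.45n\le t\le0.55n$, $X\subseteq\Sigma^t$ and $Y\subseteq\Sigma^{n-t}$, then*
$$\bigl|\pi(XY)-|X||Y|/N\bigr|\le2N^{-0.01}.$$

*Proof.* Choose each word independently with probability $p$. By Bernstein's inequality, the number of chosen words in a given $XY$ differs from $p|X||Y|$ by more than $N^{0.59}$ with probability at most $2\exp(-N^{0.58}/3)$. There are at most $(n+1)4^{N^{0.55}}$ triples $(t,X,Y)$. The expected number of quadruples violating (a) is at most $(n+1)N^2p^4=(n+1)N^{0.4}$.

So some outcome has no such deviation and has at most $N^{0.5}$ such quadruples. Delete one word from each quadruple. ☐

Fix such an $F$, and an NFA with $q=s'(F)$ states that accepts exactly $F$ among the words of length $n$. By Theorem 5, $q=O(\sqrt N)$. A set of $n^{O(1)}\sqrt N$ words is called *negligible*. Its weight is $O(N^{-0.01})$.

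**Definition 7.** For a state $s$ and a time $0\le t\le n$, let $P_t(s)$ be the set of words of length $t$ that lead from the start to $s$. Let $S_t(s)$ be the set of words of length $n-t$ that lead from $s$ to acceptance. Put
$$L_t=\{s:|P_t(s)|=1,\ |S_t(s)|\ge2\},\qquad R_t=\{s:|P_t(s)|\ge2,\ |S_t(s)|=1\}.$$
The *label* of $s\in L_t$ at time $t$ is the word in $P_t(s)$, and that of $s\in R_t$ is the word in $S_t(s)$. Let $X_t$ and $Y_t$ be the sets of labels of $L_t$ and $R_t$, respectively.

By (a), the sets $P_t(s)$ and $S_t(s)$ cannot both have two or more elements. Set aside the words $w$ such that $P_t(s)S_t(s)=\{w\}$ for some $s$ and $t$. There are at most $(n+1)q$ of them, so they are negligible.

For each other word of $F$, fix an accepting path $s_0,\dots,s_n$. Each $s_t$ lies in $L_t\cup R_t$, with $s_0\in L_0$ and $s_n\in R_n$, and $|P_t(s_t)|$ is nondecreasing. So there is a unique $t$ with $s_t\in L_t$ and $s_{t+1}\in R_{t+1}$. We say that the word is *cut at $t$*, along the edge $s_t\to s_{t+1}$. It is *central* if it is cut at $m$.

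Every word that has a cut has a prefix in $X_t$ or a suffix in $Y_t$. By (b), and because $L_t\cap R_t=\emptyset$, we have for $t\in\{m,m+1\}$
$$\left(1-\frac{|X_t|}{b^t}\right)\left(1-\frac{|Y_t|}{b^{n-t}}\right)=o(1),\qquad |X_t|+|Y_t|\le q. \tag{2}$$
For a letter $a$, put
$$X^a=\{x\in X_m:xa\notin X_{m+1}\},\qquad Y^a=\{y\in Y_{m+1}:ay\notin Y_m\}.$$
Every word of $F\cap X^a\,a\,Y^a$ that was not set aside is central.

The lemmas below remain valid with several start states, and the only facts about $m$ and $j$ used in Lemmas 3 and 4 are $m+j=n-1$ and $|m-j|\le1$. Properties (a) and (b) are preserved by reversal. Each statement therefore has a *mirror image*, obtained by reversing all words and edges.

Let $g(s)\in\{0,\dots,m+1\}$ be the largest $k$ such that $|S_t(s)|\ge2$ for all $t$ with $m-k<t\le m$. An edge $s\to s'$ gives $|S_t(s)|\ge|S_{t+1}(s')|$. Hence
$$g(s)\ge\min\{g(s')+1,\ m+1\}\quad\text{if }s\in L_m\text{ and }s\to s'\text{ is an edge}. \tag{3}$$
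For $y\in Y_{m+1}$, let $g(y)$ be the minimum of $g$ over the states of $R_{m+1}$ labeled $y$. A state or a word is *persistent* if its $g$-value is $m+1$. By (a), a persistent state is reached by at most one word of each length $t\le m$.

**Lemma 3.** *For each letter $a$, the set $Y^a$ contains at least $|X^a|+|Y^a|-q-o(A)$ persistent words.*

*Proof.* Since $|X^a|\le q$, we may assume that $|Y^a|\ge B/n$. Let $k\le m$ be largest such that $Y=\{y\in Y^a:g(y)\ge k\}$ has at least $B/n$ elements.

Let $X$ be the set of $x\in X^a$ for which $xaY$ contains no central word. Then $F\cap XaY$ is negligible, so (b) gives $|X|=o(A)$. By (3), every other $x\in X^a$ labels a state of $L_m$ with $g>k$.

By the choice of $k$, all but at most $B/n$ of the nonpersistent words of $Y^a$ label a state of $R_{m+1}$ with $g\le k$. So there are at most $q-|X^a|+o(A)$ nonpersistent words in $Y^a$. ☐

Persistent words prevent the states that read the first half of the input from being reused at different times. Let $K=\lfloor\log_bn\rfloor$.

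**Definition 8.** A *left forest* is a union $T$ of pairwise disjoint sets of states $T_t\subseteq L_t$, for $m-K\le t\le m$, together with one chosen edge from $T_{t-1}$ into each state of $T_t$, for $t>m-K$. The states of $T_m$ are its *leaves*. We require that the leaves be persistent and have distinct labels, and that every state of $T$ lead to a leaf along chosen edges. The *$T$-label* of a state in $T_t$ is its label at time $t$.

The $T$-label of a state is a prefix of the labels of the leaves to which it leads in the forest. Thus each word is the $T$-label of at most $b^K\le n$ states. A forest with $\ell$ leaves has at least
$$\ell\,(1+b^{-1}+\dots+b^{-K})=\kappa\ell-o(A) \tag{4}$$
distinct $T$-labels, and hence at least that many states.

**Lemma 4.** *Let $a$ be a letter and let $Y$ be a set of at least $B/n$ persistent words. If the central words in $\Sigma^maY$ have weight $\gamma|Y|/N$, then there is a left forest with at least $\gamma-o(A)$ leaves.*

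*Proof.* At most $q/n^2=o(|Y|)$ words of $Y$ label more than $n^2$ states of $R_{m+1}$. Remove them. By (b), this loses weight $o(A|Y|/N)$. Partition the rest of $Y$ into blocks of sizes between $B/n^5$ and $3B/n^5$. For some block $Y'$, the central words in $\Sigma^maY'$ have weight at least $(\gamma-o(A))|Y'|/N$. By (b), the set $X$ of their prefixes of length $m$ has size at least $\gamma-o(A)$.

Let $Z$ be the set of states of $R_{m+1}$ with labels in $Y'$. These states are persistent, and $|Z|\le3B/n^3$. So the set $J$ of words of length at most $m$ that lead from the start into $Z$ has size $O(A/n^2)$. Delete from $X$ each word that shares its first $m-K$ letters with a word of $J$. This deletes at most $b^K|J|=o(A)$ words.

For each remaining $x\in X$, choose a state of $L_m$ labeled $x$ that has an edge into $Z$. These states form $T_m$, and they are persistent by (3). Every state of $L_t$ with $t>0$ has an incoming edge from $L_{t-1}$. Given $T_t$, choose one such edge for each of its states, and let $T_{t-1}$ be the set of their sources.

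It remains to show that the levels are disjoint. Suppose that $s\in T_{t'}\cap T_t$ with $t'<t$, and let $z$ be the label of $s$ at time $t'$. Since $s\in T_t$, there is a path of length $m+1-t$ from $s$ into $Z$. As $t'+m+1-t\le m$, the word $z$ is a prefix of a word in $J$. But $z$ has length at least $m-K$ and is also a prefix of a remaining word of $X$. This contradicts the deletion. ☐

**Theorem 9.** *For $b=2$, we have $q_2(n)\ge\left(\frac34-o(1)\right)(A+B)$.*

*Proof.* Suppose that $q\le\frac34(A+B)-\delta A$ for a fixed $\delta>0$ and infinitely many $n$. In particular, $q\le\frac34\cdot2^{m+1}$.

If $n$ is odd, (2) at time $m$ gives $|X_m|=A-o(A)$. If $n$ is even, it gives $\max(|X_m|,|Y_m|)=A-o(A)$, and after reversing $F$ and the automaton if necessary we again have $|X_m|=A-o(A)$. In both cases, (2) at time $m+1$ gives $|Y_{m+1}|=B-o(A)$. It follows that
$$|X_{m+1}|\le q-B+o(A),\qquad|Y_m|\le q-A+o(A).$$
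Therefore
$$\sum_{a\in\{0,1\}}\bigl(|X^a|+|Y^a|\bigr)\ge2|X_m|-|X_{m+1}|+2|Y_{m+1}|-|Y_m|\ge3(A+B)-2q-o(A),$$
and some letter $a$ satisfies $|X^a|+|Y^a|\ge q+2\delta A-o(A)$.

Assume that $|X^a|\ge|Y^a|$; otherwise use the mirror images of the lemmas. By Lemma 3, the set $Y$ of persistent words in $Y^a$ has size $\Omega(A)$. Apart from a negligible set, the words of $F\cap X^aaY$ are central. So by (b), Lemma 4 applies with $\gamma\ge|X^a|-o(A)$. Since $\kappa=2$, (4) gives
$$q\ge2|X^a|-o(A)\ge q+2\delta A-o(A),$$
a contradiction. ☐

## Matching the upper bound over large alphabets

We keep the set $F$, the automaton and the notation of the previous section, and take $n=2m+1$, so that $A=B$. With fewer than $\kappa A$ states, a left forest and its mirror image must overlap in most of their states. We show that this overlap leaves too little room for words that are not central.

Let $T$ be a left forest and $T'$ a *right forest*, which is the mirror notion. Thus $T'$ has disjoint levels $T'_t\subseteq R_t$ for $m+1\le t\le m+1+K$, and each state before the last level has one chosen outgoing edge. Its leaves form $T'_{m+1}$ and satisfy $|P_t(s)|\ge2$ for all $t>m$.

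**Definition 10.** A word $y$ with $m-K\le|y|\le m$ is *regular* if it is the $T'$-label of exactly one state, and that state belongs to $T$. By downward induction on length, $y$ is *good* if it is regular and either $|y|=m$ or $ay$ is good for at least four letters $a$.

Let $G\subseteq T\cap T'$ be the set of states whose $T'$-label is good. Let $G'\subseteq T\cap T'$ be given by the mirror definition.

**Lemma 5.** *Apart from a negligible set, every word that is cut along an edge from $G$ to $G'$ is central.*

*Proof.* We count the times at which a state is reached. Say that a word is *traced* to $s$ if it consists of the $T$-label of some state $s_1$, followed by the word read along a possibly empty path of chosen $T'$-edges from $s_1$ to $s$. A word has at most $K+1$ such splittings. Each splitting allows at most $n$ states $s_1$, and $s_1$ then determines $s$. So a word is traced to at most $n^2$ states.

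Let $I(s)=\{t:|P_t(s)|\ge2\}$. Let $U(s)$ be the set of $t\notin I(s)$ such that a word of length $t$ is traced to $s$. Put
$$c(s)=|I(s)|-(m+1),\qquad u(s)=|U(s)|.$$
If $s\in T_t$, then $t\in U(s)$. Let $I',U',c',u'$ be the mirror notions, so that $I'(s)=\{t:|S_t(s)|\ge2\}$. By (a), $I(s)$ and $I'(s)$ are disjoint subsets of $\{0,\dots,2m+1\}$. Hence
$$c(s)+c'(s)\le0. \tag{5}$$

We claim that
$$c(s)+u(s)\ge\max\{1,\,-3c(s)\}\qquad\text{for }s\in G. \tag{6}$$
Since $u(s)\ge1$ and $c(s)$ is an integer, it suffices to prove $4c(s)+u(s)\ge0$. A leaf of $T'$ has $c(s)\ge0$. Any other $s\in G$ has chosen $T'$-edges, with four different letters, from four states $r\in G$ on the previous level.

By induction, each of the four sets $I(r)\cup U(r)$ has at least $m+2$ elements, and so at least $m+1$ elements $t<n$. For each of these, $t+1\in I(s)\cup U(s)$. An element of $U(s)$ arises in this way from at most one of the four states, since words with different last letters are different. Thus $4|I(s)|+u(s)\ge4(m+1)$, which proves (6).

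Call an edge $s\to s'$ *exceptional* if $t+1\notin I(s')$ for some $t\in U(s)$ with $t<n$, or if the mirror condition holds. In the first case $P_{t+1}(s')$ consists of one word, whose prefix of length $t$ is traced to $s$. Given $s'$ and $t$, there are then at most $n^2$ choices for $s$. So there are $O(n^3q)$ exceptional edges. At most $n$ words are cut along any one edge, so the words cut along exceptional edges are negligible.

Now let a word be cut at $t$ along a nonexceptional edge $s\to s'$, with $s\in G$ and $s'\in G'$. Put
$$h=c(s)+|U(s)\cup\{t\}|,\qquad h'=c'(s')+|U'(s')\cup\{t+1\}|.$$
We have $t\notin I(s)$ and $t+1\in I(s')$. Adding 1 to any element of $I(s)\cup U(s)\cup\{t\}$ other than $n$ gives an element of $I(s')$. Hence $c(s')\ge h-1$. By (5) and the mirror image of (6),
$$h'\ge-3c'(s')\ge3c(s')\ge3(h-1).$$
Symmetrically, $h\ge3(h'-1)$. Together these give $h\ge9h-12$, so $h\le1$. Now (6) forces $c(s)\ge0$, and therefore $U(s)\cup\{t\}$ has only one element. So $t$ is the level of $s$ in $T$, and $t\le m$. The mirror argument gives $t+1\ge m+1$. Thus $t=m$. ☐

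**Theorem 11.** *For every $b\ge19$,*
$$q_b(2m+1)=(1+o(1))\,\frac{b^{m+1}}{b-1}.$$

*Proof.* Theorem 5 gives the upper bound. For the lower bound, suppose that $q\le(\kappa-\delta)A$ for a fixed $\delta>0$ and infinitely many $m$. Let $\theta$ be the weight of the words of $F$ that are not central.

*Finding the forests.* By (2), $|X_m|$ and $|Y_{m+1}|$ are $A-o(A)$, so $|X_{m+1}|$ and $|Y_m|$ are at most $(\kappa-1)A+o(A)$. Hence $|X^a|,|Y^a|\ge(2-\kappa)A-o(A)$ for every $a$. By Lemma 3, the set $Y$ of all persistent words satisfies
$$|Y|\ge(4-3\kappa-o(1))A=\left(\frac{b-4}{b-1}-o(1)\right)A.$$
The central words in $\Sigma^{m+1}Y$ have weight at least $bA|Y|/N-\theta-o(1)$. Put $\eta=\theta(b-1)/(b-4)$. Averaging over the middle letter and applying Lemma 4, we obtain a left forest $T$ with at least $(1-\eta)A-o(A)$ leaves. By symmetry there is such a right forest $T'$. By (4), each has at least $D=\kappa(1-\eta)A-o(A)$ distinct labels.

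*Counting states outside $G$ and $G'$.* There are $\kappa A-o(A)$ words with lengths between $m-K$ and $m$. At least $2D-q$ of them are the $T'$-label of exactly one state, and at most $q-D$ states lie outside $T$. So at least $3D-2q$ of these words are regular, and at most $3\kappa\eta A+o(A)$ are not.

A regular word $y$ that is not good has at least $b-3$ extensions $ay$ that are not good. Hence the number $f$ of words of these lengths that are not good satisfies
$$f\le3\kappa\eta A+\frac f{b-3}+o(A).$$
Also $|G|=\kappa A-f-o(A)$, and the same estimates hold for $G'$. Put $\beta=\max(q-|G|,\,q-|G'|)/A$. Then
$$0\le\beta\le\frac{3b(b-3)}{(b-4)^2}\,\theta-\delta+o(1). \tag{7}$$

*Counting words that are not central.* A word cut at $m+K$ or later has a prefix in $X_{m+K}$. By (b), these words have weight at most $q/b^{m+K}+o(1)=o(1)$.

Consider the words cut at $m+k$, where $1\le k<K$. By Lemma 5, apart from a negligible set, each is cut along an edge $s\to s'$ of one of two types.

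1. $s\notin G$. These words have at most $\beta A$ different prefixes of length $m+k$. By (b), their weight is at most $\beta b^{-k}+2N^{-0.01}$.

2. $s\in G$ and $s'\notin G'$. A state of $T'_{m+1+i}$ is reached in $i$ steps from a leaf of $T'$, so it has $|P_t|\ge2$ for all $t>m+i$. It can therefore lie in $L_{m+k}$ only if $i\ge k$. Since $G$ has at most $b^{m-i}$ states on that level, $|G\cap L_{m+k}|\le\kappa b^{-k}A$. There are at most $b\cdot\beta A$ possibilities for the rest of the word. By (b), the weight is at most $\kappa\beta b^{-k}+2N^{-0.01}$.

Summing over $k$, and treating the words cut before $m$ by symmetry, we get
$$\theta\le\frac{2(1+\kappa)}{b-1}\,\beta+o(1). \tag{8}$$
The coefficients in (7) and (8) decrease with $b$. At $b=19$ they are $912/225<4.1$ and $74/324<0.23$. Hence $0\le\beta\le0.95\,\beta-\delta+o(1)$, which is impossible for large $m$. ☐

## References

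[1] Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[2] J.-M. Champarnaud and J.-E. Pin. A maxmin problem on finite automata. *Discrete Appl. Math.*, 23(1):91–96, 1989.

[3] Ian Glaister and Jeffrey Shallit. A lower bound technique for the size of nondeterministic finite automata. *Inform. Process. Lett.*, 59(2):75–77, 1996.

[4] Hermann Gruber and Markus Holzer. On the average state and transition complexity of finite languages. *Theoret. Comput. Sci.*, 387(2):155–166, 2007.

[5] Kayleigh K. Hyde and Bjørn Kjos-Hanssen. Nondeterministic automatic complexity of overlap-free and almost square-free words. *Electron. J. Combin.*, 22(3):Paper 3.22, 2015.

[6] Bjørn Kjos-Hanssen, Clyde James Felix, Sun Young Kim, Ethan Lamb, and Davin Takahashi. VC-dimensions of nondeterministic finite automata for words of equal length. Early version, 2020.

[7] Bjørn Kjos-Hanssen, Clyde James Felix, Sun Young Kim, Ethan Lamb, and Davin Takahashi. VC-dimensions of nondeterministic finite automata for words of equal length. Revised version, arXiv:2001.02309, August 2021.

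[8] E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki*, 21:237–240, 1969.
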